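# The Minimax Regret of Reinforcement Learning under Poisoning: Adaptive Attacks Reduce to Static Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a reinforcement learning agent can be defended against a poisoning attacker who knows the defense, adapts to it, and pays for each manipulation. We allow any finite class $\mathcal M$ of environments and any threat model in which shifting the observed return costs at least the size of the shift. We bound the minimax regret over $T$ episodes with attack budget $C$ from both sides by the value of a one-shot optimization problem. The bounds agree up to a logarithmic factor, an additive term $C+\sqrt T$, and a rescaling by $\log(|\mathcal M|T)$ that cannot be removed. The lower bound uses only static attacks, so every defense against static attacks yields a defense against adaptive ones. This remains true when the budget is unknown. For value function approximation, we obtain regret of order $\sqrt T+C$ under low Bellman eluder dimension, which answers a question of Wei, Dann and Zimmert. Under bounded coverability alone, we show that regret $\sqrt{CT}$ can be unavoidable.

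## 1 Introduction

An agent that learns from feedback can be steered by whoever controls that feedback. Small changes to rewards can make a reinforcement learning (RL) agent adopt a policy of the attacker's choosing [2, 3]. Changes that adapt to the learner can do so much faster than fixed ones [4].

Banihashem, Singla and Radanovic [1] showed that reward poisoning can be resisted. Their agent works out which true rewards could have produced the poisoned ones, and optimizes against the worst of them. The guarantee relies on an attacker who solves a known minimum-cost problem and ignores the defense. They left open attackers who respond to the defense, the choice of the defense parameter, and function approximation.

Work on corruption-robust RL allows responsive attackers, but it treats one structural assumption and one attack cost at a time. A basic question remains: *for a given class of environments and a given attack cost, what is the best guarantee that any defense can offer against an attacker who knows it?*

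We answer this question, up to the factors above, for an agent that learns over $T$ episodes. As in [1], the answer comes from asking which true environments could lie behind one apparent environment.

**Contributions.**

- We characterize the minimax regret under a known budget by a one-shot problem (Theorem 1). The result covers attacks on rewards, transitions and recorded trajectories, and needs no structural or growth condition.
- We characterize which guarantees can hold for several budgets at once (Theorem 2). It follows that adaptive attacks reduce to static ones, and that robustness to misspecification implies robustness to corruption (Corollaries 2 and 3).
- We give a model-free defense whose regret is additive in the budget under low Bellman eluder dimension (Theorem 3). This settles an open problem of [8]. No such bound holds under coverability (Proposition 2).

All results concern regret. We make no claim of computational efficiency.

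## 2 Related Work

**Poisoning attacks.** Attacks have been designed for bandits [5], for planners [2, 3] and for online learners [3, 4]. Recent work determines when a target policy can be forced in a linear MDP [6]. We study the damage that remains when the defense is optimal.

**Robustness to corrupted episodes.** Following [7], regret additive in the budget has been obtained for tabular and linear MDPs [8], linear bandits [9, 10], and classes of low eluder dimension [11, 12]. For the broader classes of low Bellman eluder dimension, [8] obtains order $\sqrt{(1+C)T}$ and asks whether $\sqrt T+C$ is possible. The authors of [11] note that their result does not cover this case. Robustness to corruption is known to imply robustness to misspecification [10, 11]. Corollary 3 goes in the opposite direction.

**Complexity of interactive learning.** Without attacks, the decision-estimation coefficient characterizes regret up to logarithms and a rescaling by $\log|\mathcal M|$ [13, 14]. We take from this work the use of arbitrary reference environments, the separation of forecasting from decision making, and early stopping in lower bounds. Our ratio of lost score to evidence also follows Graves and Lai [16].

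The closest work is that of Chen and Rakhlin [15]. They prove lower bounds against stationary adversaries and upper bounds against adaptive ones, including under Huber contamination. Their constraint applies to each round separately. Our attacker has a total budget that it can concentrate where it likes, and the agent need not know that budget.

**Adaptive and static adversaries.** The two have been compared for statistical problems [17], where collisions can separate them [18]. Reducing an informed player to stationary, uninformative play is also the theme of Aumann and Maschler [19].

## 3 Formal Setting

### 3.1 Preliminaries

Let $\Pi$ be a finite set of policies and $O$ a finite set of episode records. A record $o$ has a return $r(o)\in[0,1]$. The sizes of $\Pi$ and $O$ do not enter our theorems.

An *environment* $Q$ assigns to each policy a distribution $Q(\pi)$ on $O$. An episodic MDP is an example, with trajectories as records. The *score* of $\pi$ is $\rho_Q(\pi)=\mathbb E_{o\sim Q(\pi)}r(o)$. Functions of $\pi$ are extended to distributions $p$ on $\Pi$ by averaging.

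The true environment $M$ belongs to a known finite class $\mathcal M$. We write
$$\rho^*_M=\max_\pi\rho_M(\pi),\qquad \Delta_M(\pi)=\rho^*_M-\rho_M(\pi),\qquad \rho_{\max}=\max_{M\in\mathcal M}\rho^*_M .$$
In [1], $\Delta_M$ is called the attack influence. The squared Hellinger distance is $d_{\rm H}^2(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$. The symbol $\lesssim$ hides universal constants.

### 3.2 Poisoning Attacks

An *attack* $a$ assigns to each policy a distribution $a(\pi)$ of a pair $(o,c)\in O\times[0,\infty)$. The agent sees the record $o$, and the attacker pays the cost $c$, which the agent does not see. Let $Q_a(\pi)$ be the law of $o$.

A *threat model*, known to the agent, gives for each $M$ a set $\mathcal A_M$ of available attacks. This set contains the null attack, which shows $M$ at no cost. It is convex, since the attacker may randomize. Our only further assumption is that shifting the return must be paid for:
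$$|\rho_{Q_a}(\pi)-\rho_M(\pi)|\le \mathbb E_{a(\pi)}\min\{1,c\}\qquad\text{for all }a\in\mathcal A_M,\ \pi\in\Pi. \tag{1}$$

The following threat models, closed under randomization, satisfy (1).

- **Table poisoning.** Rewards are Bernoulli with a table of means $R$, and the return is their average. The attacker substitutes a table $\widehat R$ and pays $\|\widehat R-R\|_q$. The cost with $q=2$ is the one used in [1].
- **Environment poisoning.** The attacker substitutes any environment $M'$ and pays $\max_\pi \mathrm{TV}(M(\pi),M'(\pi))$.
- **Editing.** The attacker sees the policy and the clean trajectory, and then rewrites the trajectory. It pays $\min\{1,\sum_h|\widehat r_h-r_h|\}$ if only rewards change, and $1$ otherwise.

Restrictions such as bounded perturbations can be added to any of these.

### 3.3 Problem Statement

In episode $t$, the attacker chooses $a_t\in\mathcal A_M$. It knows $M$, the defense and the whole past, but not the agent's fresh random draws. The agent draws $\pi_t$, and then $(o_t,c_t)\sim a_t(\pi_t)$. An attack can therefore react to the policy actually played.

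Put $c_{1:t}=c_1+\dots+c_t$. For a defense $\mathcal D$ and a budget $C>0$, define
$$\mathrm{Reg}(\mathcal D;T,C)=\sup_{M,\ \text{attacker}}\ \mathbb E\sum_{t=1}^T\Delta_M(\pi_t)\,\mathbf 1[c_{1:t}\le C].$$
In the three examples the attacker can stop just before overspending, so this equals the worst-case regret under a hard budget.

An attacker is *static* if it uses the same, possibly randomized, attack $a$ in every episode. Restricting the supremum to static attackers defines $\mathrm{Reg}_{\rm st}(\mathcal D;T,C)$. Omitting $\mathcal D$ denotes the infimum over defenses. Clearly $\mathrm{Reg}_{\rm st}\le\mathrm{Reg}$.

## 4 Known Budget Setting

Proofs are given in the appendices.

### 4.1 A One-Shot Defense Problem

Suppose the environment appears to be $Q$. An attacker can keep up this appearance until its budget runs out or the data contradict it. We measure the rate at which these things happen by the *exposure*
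$$D_C(\pi;Q,a)=\mathbb E_{a(\pi)}\min\{1,c/C\}+d_{\rm H}^2\big(Q_a(\pi),Q(\pi)\big)\in[0,2].$$
For an environment $M$ and a target score $v\in[0,\rho_{\max}]$, let
$$D_C(p;Q,M)=\inf_{a\in\mathcal A_M}D_C(p;Q,a),\qquad D_C(p;Q,v)=\min_{M:\ \rho^*_M\ge v}D_C(p;Q,M).$$
When the exposure is small, the apparent score is nearly correct.

**Lemma 1.** *Let $D=D_C(p;Q,a)$ for some $a\in\mathcal A_M$, or let $D=D_C(p;Q,M)$. Then*
$$|\rho_Q(p)-\rho_M(p)|\le (C+1)D+\sqrt{2D}.$$

For real $T\ge1$, define
$$\Phi(T,C)=\sup_{Q,\,v}\ \inf_{p}\ \frac{[\,v-\rho_Q(p)\,]_+}{1/T+D_C(p;Q,v)}. \tag{P1}$$
Here $Q$ ranges over all environments. The numerator is the apparent shortfall from the target in one episode. The reciprocal of the denominator is roughly the number of episodes until either time ends or every explanation with optimal score at least $v$ is ruled out.

**Example.** Suppose there are $K$ policies, and put $\delta_\pi=v-\rho_Q(\pi)$. If some $\delta_\pi\le\sqrt{K/T}$, play that policy. Otherwise take $p(\pi)$ proportional to $n_\pi=2(C+1)/\delta_\pi+8/\delta_\pi^2$. By Lemma 1, a policy with true score at least $v$ has exposure at least $1/n_\pi$, so the ratio is at most $\sum_\pi n_\pi\delta_\pi$. Hence $\Phi(T,C)\le 2K(C+1)+8\sqrt{KT}$ in every threat model.

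### 4.2 Minimax Regret

**Theorem 1.** *Fix any class and threat model, an integer $T\ge1$ and a budget $C>0$. Let $L=\ln(e|\mathcal M|T^2)$. Then*
$$\mathrm{Reg}_{\rm st}(T,C)\ \ge\ \tfrac1{460}\,\Phi(T,C)-C-\sqrt T,$$
$$\mathrm{Reg}(T,C)\ \lesssim\ \Big(L\,\Phi\big(\tfrac TL,\tfrac CL\big)+C+\sqrt{LT}\Big)\log\Big(2+\frac{T}{C+\sqrt T}\Big).$$

Since $\Phi$ is nondecreasing in both arguments, the rescaling loses at most a factor $L$. It loses nothing on terms linear in the budget: it turns $\sqrt{\alpha T}+\beta C$ into $\sqrt{\alpha LT}+\beta C$.

The defense forecasts the apparent environment and plays a near-optimal $p$ in (P1) for that forecast. The forecasts keep the total exposure of the true environment small, however the attacker times its spending. Each target is then either nearly attained or proved unattainable, and the defense bisects on the target.

At a constant rate of poisoning, the rescaling disappears.

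**Corollary 1.** *For each $\eta>0$, the limit $\varphi(\eta)=\lim_{T\to\infty}\Phi(T,\eta T)/T$ exists, and*
$$\frac{\varphi(\eta)}{460}-\eta\le\liminf_{T\to\infty}\frac{\mathrm{Reg}_{\rm st}(T,\eta T)}T\le\limsup_{T\to\infty}\frac{\mathrm{Reg}(T,\eta T)}T\lesssim(\varphi(\eta)+\eta)\log(2+1/\eta).$$

## 5 Unknown Budget Setting

### 5.1 Achievable Guarantees

Protection against large budgets can conflict with low regret under small ones [5]. We therefore ask which guarantees can hold together.

Let $\mathcal C$ be a set of $J$ budgets, and let $G(C)$ be the regret allowed at budget $C\in\mathcal C$. Powers of two cover all budgets between $1$ and $T$ with $J=O(\log T)$. Define
$$\Gamma(T,G)=\sup_{Q,\ \mathcal B,\ (v_C)_{C\in\mathcal B}}\ \inf_p\ \max_{C\in\mathcal B}\ \frac{[\,v_C-\rho_Q(p)\,]_+}{G(C)\Big(1/T+\sum_{C'\in\mathcal B}D_{C'}(p;Q,v_{C'})\Big)}, \tag{P2}$$
where $\mathcal B$ ranges over the nonempty subsets of $\mathcal C$. For a single budget, $\Gamma=\Phi/G$.

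**Theorem 2.** *Let $T\ge1$, and suppose that $G(C)\ge C+\sqrt T$ for all $C\in\mathcal C$. Write $\Gamma=\Gamma(T,G)$ and $\Lambda=1+\lceil\log_{4/3}\max\{1,T/\min_C G(C)\}\rceil$.*

*(a) If $T$ is an integer and some defense satisfies $\mathrm{Reg}_{\rm st}(\mathcal D;T,C)\le G(C)$ for all $C\in\mathcal C$, then $\Gamma\le460J$.*

*(b) If $N=LT$ is an integer and $L\ge\ln(eJ|\mathcal M|N^2)$, then some defense satisfies*
$$\mathrm{Reg}(\mathcal D;LT,LC)\le 61\,J\Lambda(\Gamma+1)\,L\,G(C)\qquad\text{for all }C\in\mathcal C.$$

### 5.2 Adaptive Attacks Reduce to Static Attacks

Applying both parts to $G(C)+C+\sqrt T$ gives a statement in which $\Gamma$ no longer appears.

**Corollary 2.** *Suppose a defense satisfies $\mathrm{Reg}_{\rm st}(\mathcal D;T,C)\le G(C)$ for all $C\in\mathcal C$. With $L$ as in Theorem 2(b), some defense $\mathcal D'$ satisfies*
$$\mathrm{Reg}(\mathcal D';LT,LC)\lesssim J^2\log(2T)\cdot L\big(G(C)+C+\sqrt T\big)\qquad\text{for all }C\in\mathcal C.$$

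With $L$ times as many episodes, the new defense tolerates the same rates of poisoning from an adaptive attacker. Its regret per episode is the same up to logarithms and the additive term.

**Corollary 3.** *Let $\alpha,\beta\ge1$. Suppose an algorithm has the following property for every $M\in\mathcal M$, every $\epsilon\ge0$ and every $t$. When its data come from a fixed $Q$ with $\max_\pi\mathrm{TV}(Q(\pi),M(\pi))\le\epsilon$, its expected regret in $M$ after $t$ episodes is at most $\sqrt{\alpha t}+\beta\epsilon t$.*

*Then for every $N\ge2$ there is a single defense against environment poisoning such that, for all $C>0$,*
$$\mathrm{Reg}(\mathcal D;N,C)\lesssim\big(\sqrt{\alpha LN}+\beta C+\beta L\log N\big)\log^3N,\qquad L=\log(|\mathcal M|N).$$

The factor $\sqrt L$ that the reduction places on a $\sqrt T$ term is necessary, up to logarithms.

**Proposition 1.** *For every $T\ge2$ there are a class with $\log|\mathcal M|\lesssim T\log T$ and a threat model such that $\mathrm{Reg}_{\rm st}(T,C)\lesssim\sqrt T$ and $\mathrm{Reg}(T,C)\ge T/2-1$ for all $C>0$.*

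## 6 Value Function Approximation

We now replace the class of environments by a class of value functions. Consider an MDP with horizon $H$ and nonnegative rewards whose sum is at most $1$. The state space may be infinite. The initial state may vary and is shown before each episode, and scores are conditioned on it. Reward noise is arbitrary subject to the correct conditional means.

The agent has a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ of $[0,1]$-valued functions of state-action pairs. Put $f_{H+1}=0$ and $\mathcal F_h=\{f_h:f\in\mathcal F\}$, and let $\mathcal T_h$ be the Bellman optimality operator. As in [20], we assume that $\mathcal F$ contains the optimal action-value function $f^*$, and that $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $f$ and $h$.

Write $e^f_h=f_h-\mathcal T_hf_{h+1}$, and write $\mu e$ for the mean of $e$ under $\mu$. A sequence $\mu_1,\dots,\mu_k$ is *$\epsilon$-independent at step $h$* if for each $j$ some $f\in\mathcal F$ satisfies
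$$\sum_{i<j}(\mu_ie_h^f)^2\le\epsilon^2<(\mu_je^f_h)^2 .$$
Let $d\ge1$ bound the length of all such sequences, over all $h$ and all $\epsilon\ge T^{-1/2}$. It suffices that this holds for one of two families of distributions: the point masses, or the step-$h$ laws of the greedy policies of $\mathcal F$ from the possible initial states. Thus $d$ can be taken to be the Bellman eluder dimension [20].

**The defense.** Put $L=\ln(4HT|\mathcal F|/\delta)$ and $b=L/C$. For a trajectory with state-action pairs $x_h$, and for $g\in\mathcal F_h$, let
$$z_h(f,g)=\mathrm{clip}_{[-b,b]}\big(f_h(x_h)-g(x_h)\big)\Big(\frac{f_h(x_h)+g(x_h)}2-r_h-\max f_{h+1}(s_{h+1},\cdot)\Big).$$
Call $f$ *plausible* if, for every $h$ and $g$, the sum of $z_h(f,g)$ over the trajectories reported so far is at most $5L$. In each episode, play the greedy policy of a plausible $f$ that maximizes $\max f_1(s_1,\cdot)$. If none is plausible, use any $f$. Without the clipping, this is the GOLF algorithm of [20].

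**Theorem 3.** *Against any editing attacker, with probability at least $1-\delta$, every $t\le T$ with $c_{1:t}\le C$ satisfies*
$$\sum_{s\le t}\Delta(\pi_s)\lesssim H\sqrt{dLt}+HdC\log(2T).$$

In the model of [8], rewards lie in $[0,1/H]$ and the attacker replaces the MDP before each episode. It pays $H$ times the largest resulting change in a Bellman backup of a $[0,1]$-valued function. The following result answers the question asked there.

**Corollary 4.** *In the corruption model of [8], there is an algorithm that does not know the total corruption $C$ and has regret $\widetilde O\big(H\sqrt{dLT}+Hd(C+L+H)\big)$ with high probability.*

Without attacks, GOLF also succeeds when the *coverability* $\max_h\sum_x\max_\pi\Pr_\pi(x_h=x)$ is bounded [21]. Under poisoning the two conditions behave differently.

**Proposition 2.** *Let $K\ge2$ be a power of two and let $0<C\le4T/K$. There are $K$ two-action MDPs with horizon $\log_2K+2$, and a class $\mathcal F$ as above with $|\mathcal F|=K$ and $d\le K$, such that:*

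- *the coverability is at most $2+K^2C/(2T)$;*
- *without attacks, regret at most $K$ is achievable;*
- *under editing of rewards alone, $\mathrm{Reg}_{\rm st}(T,C)\ge KC/16$.*

So the term $dC$ in Theorem 3 is necessary. Moreover, for $1\le C\le T$ we may choose $\sqrt{T/C}<K\le2\sqrt{T/C}$. The coverability is then at most $4$, and every defense has regret at least $\sqrt{CT}/16$.

## 7 Concluding Discussions

Defending against an attacker who knows the defense comes down to a one-shot problem about a fixed apparent environment. Three limitations remain.

**The size of the class.** Proposition 1 shows that $L$ cannot be dropped in general. We do not identify the right substitute for $L$ in each class. The corresponding gap is also present without attacks [14].

**Computation.** The general defense solves minimax problems over all environments. Efficient versions will need additional structure.

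**The attacker's goal.** Our guarantees hold whatever the attacker wants. An agent that knows the attacker's objective, as in [1], may be able to do better.

## A List of Appendices

- Appendix B recalls standard facts and proves Lemma 1.
- Appendices C and D prove the two parts of Theorem 2.
- Appendix E proves the remaining results of Sections 4 and 5.
- Appendix F proves the results of Section 6.

## B Background and Proof of Lemma 1

We use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.
- *Sion's minimax theorem.* For a continuous concave-convex function on a product of convex sets, one of them compact, the supremum and infimum can be exchanged.
- $\mathrm{TV}\le\sqrt{2d_{\rm H}^2}$.

*Proof of Lemma 1.* Let $D=D_C(p;Q,a)$. Since $\min\{1,c\}\le(C+1)\min\{1,c/C\}$, assumption (1) gives $|\rho_{Q_a}(p)-\rho_M(p)|\le(C+1)D$. The third fact and Jensen's inequality give $|\rho_Q(p)-\rho_{Q_a}(p)|\le\sqrt{2D}$. Add the two bounds. Taking the infimum over $a$ gives the second version. ∎

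## C Proof of Theorem 2(a)

Fix $Q$, $\mathcal B$ and the targets $v_C$. Run the given defense on records drawn from $Q$, and put
$$Y^C_t=\sum_{s\le t}\big(v_C-\rho_Q(\pi_s)\big).$$
Let $\tau$ be the first $t\le T$ at which $Y_t^C>(16J+3)G(C)$ for some $C\in\mathcal B$, or $T$ if there is none. Let $E_C$ be the event that $Y_\tau^C>(16J+3)G(C)$. Define
$$n=\mathbb E\tau,\qquad p(\pi)=\frac1n\,\mathbb E\sum_{t\le\tau}\mathbf 1[\pi_t=\pi].$$
The increments of $Y^C$ are at most $1\le G(C)$. Hence, for every $C\in\mathcal B$,
$$n\big(v_C-\rho_Q(p)\big)=\mathbb EY^C_\tau\le20J\,G(C). \tag{2}$$

We claim that
$$\Pr(E_C)\le17\,n\,D_C(p;Q,v_C)+\frac1{4J}. \tag{3}$$
Fix $M$ with $\rho_M^*\ge v_C$ and $a\in\mathcal A_M$, and let $D=D_C(p;Q,a)$. Attach to each record $o_t$ a hidden cost, drawn from the conditional law of $c$ given $o_t$ under $a(\pi_t)$. Use cost $0$ if $a(\pi_t)$ cannot produce $o_t$. We write $\Pr$ and $\mathbb E$ for this process, and $\Pr_a$ for the process under the static attack $a$.

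*Step 1: the exposure.* By Markov's inequality, $\sum_{t\le\tau}D_C(\pi_t;Q,a)$ exceeds $1$ with probability at most $nD$.

*Step 2: the cost.* For $q,q'\ge0$ we have $q\le2q'+2(\sqrt q-\sqrt{q'})^2$. So the mean of a $[0,1]$-valued function under $Q(\pi)$ is at most twice its mean under $Q_a(\pi)$, plus $4d_{\rm H}^2(Q_a(\pi),Q(\pi))$. Therefore
$$\Pr(c_{1:\tau}>C)\le\mathbb E\sum_{t\le\tau}\min\{1,c_t/C\}\le4nD.$$

*Step 3: change of measure.* Let
$$Z_t=\prod_{s\le t}\sqrt{Q_a(o_s\mid\pi_s)/Q(o_s\mid\pi_s)}.$$
Let $\sigma$ be the minimum of $\tau$ and the first time that $|Z_t-1|>1/2$. Then $\mathbb EZ_\sigma^2\le1$, and
$$1-\mathbb EZ_\sigma=\mathbb E\sum_{t\le\sigma}Z_{t-1}\,d_{\rm H}^2\big(Q_a(\pi_t),Q(\pi_t)\big)\le\tfrac32nD.$$
Thus $\mathbb E(Z_\sigma-1)^2\le3nD$, and $|Z_\sigma-1|>1/2$ has probability at most $12nD$. Outside this event, $\sigma=\tau$ and $Z^2_\tau\ge1/4$. So every event $F$ determined by the history up to $\tau$ satisfies
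$$\Pr(F)\le12nD+4\,\mathbb E[Z_\tau^2\mathbf 1_F]\le12nD+4\Pr\nolimits_a(F).$$

*Step 4: the regret guarantee.* Take
$$F=E_C\cap\Big\{\sum_{t\le\tau}D_C(\pi_t;Q,a)\le1\Big\}\cap\{c_{1:\tau}\le C\}.$$
On $F$, Lemma 1 and the Cauchy–Schwarz inequality give
$$\sum_{t\le\tau}\Delta_M(\pi_t)\ge Y^C_\tau-(C+1)-\sqrt{2T}\ge Y_\tau^C-3G(C)>16J\,G(C).$$
All these episodes are within budget, so $\Pr_a(F)\le1/(16J)$ by Markov's inequality. Steps 1–3 now give $\Pr(E_C)\le17nD+1/(4J)$. Taking the infimum over $M$ and $a$ proves (3).

If no $E_C$ occurs then $\tau=T$, which has probability at most $n/T$. Summing (3) over $\mathcal B$ gives
$$1\le\frac nT+17n\sum_{C\in\mathcal B}D_C(p;Q,v_C)+\frac14 .$$
Hence $1/n\le23\big(1/T+\sum_{C\in\mathcal B}D_C(p;Q,v_C)\big)$. With (2), this shows that $p$ achieves a value of at most $460J$ in (P2). ∎

## D Proof of Theorem 2(b)

### D.1 Tests That Charge the Attacker

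The next lemma is Le Cam's test between convex sets [22], applied to distributions discounted by the attacker's cost.

**Lemma 2.** *For all $Q,p,M,C$ there is $g:\Pi\times O\to(0,\infty)$ such that $\mathbb E_{\pi\sim p,\,o\sim Q(\pi)}\,g(\pi,o)=1$ and, for all $a\in\mathcal A_M$,*
$$\mathbb E_{\pi\sim p,\,(o,c)\sim a(\pi)}\frac{e^{-c/C}}{g(\pi,o)}\le e^{-D_C(p;Q,M)/3}.$$

*Proof.* Let $D=D_C(p;Q,M)$. If $D=0$, take $g=1$. Otherwise define
$$\widetilde Q_a(o'\mid\pi)=\mathbb E_{a(\pi)}\big[e^{-c/C}\mathbf 1[o=o']\big],\qquad A_a(\pi)=\sum_o\sqrt{\widetilde Q_a(o\mid\pi)\,Q(o\mid\pi)}.$$
Since $\widetilde Q_a\le Q_a$, we have $1-A_a(\pi)\ge d_{\rm H}^2(Q_a(\pi),Q(\pi))$. By Cauchy–Schwarz and the inequality $1-e^{-x}\ge\frac12\min\{1,x\}$,
$$A_a(\pi)\le\sqrt{\mathbb E_{a(\pi)}e^{-c/C}}\le1-\tfrac14\,\mathbb E_{a(\pi)}\min\{1,c/C\}.$$
Together these give $A_a(p)\le1-D/5$. By continuity, the same bound holds on the closure $\mathcal K$ of $\{\widetilde Q_a:a\in\mathcal A_M\}$, which is compact and convex.

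For $\widetilde Q\in\mathcal K$ and positive $g$, let
$$\Psi(\widetilde Q,g)=\frac12\sum_{\pi,o}p(\pi)\Big(Q(o\mid\pi)\,g(\pi,o)+\frac{\widetilde Q(o\mid\pi)}{g(\pi,o)}\Big).$$
This function is affine in $\widetilde Q$ and convex in $g$. Minimizing term by term gives $\inf_g\Psi(\widetilde Q,g)\le1-D/5$. By the minimax theorem, a single $g$ has $\Psi(\widetilde Q,g)\le1-D/6$ for all $\widetilde Q\in\mathcal K$.

By the AM–GM inequality, the product of the two expectations in the lemma is then at most $(1-D/6)^2\le e^{-D/3}$. Rescale $g$ so that the first equals $1$. ∎

### D.2 Forecasting the Apparent Environment

The forecasts are chosen so that the tests cannot gain on average, as in defensive forecasting [23].

**Lemma 3.** *Suppose that before each of $N$ episodes the agent fixes a map $Q\mapsto p_Q$, which may depend on its past. The agent can draw forecasts $Q_t$ and play $\pi_t\sim p_t:=p_{Q_t}$ so that the following holds. For every true $M$, every attacker and every $C\in\mathcal C$, with probability at least $1-2/N$,*
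$$\sum_{s\le t}D_C(p_s;Q_s,M)\le3\Big(\frac{c_{1:t}}C+\ln(eJ|\mathcal M|N^2)\Big)\qquad\text{for all }t\le N.$$

*Proof.* Let $g_{t,Q}^{M,C}$ be the test of Lemma 2 for $(Q,p_Q,M,C)$ in episode $t$. The agent keeps weights
$$w_t(M,C)=\prod_{s\le t}g^{M,C}_{s,Q_s}(\pi_s,o_s),\qquad W_t=\sum_{M,C}w_t(M,C),$$
so that $W_0=J|\mathcal M|$. Before episode $t$, define
$$U(Q,Q')=\mathbb E_{\pi\sim p_Q,\ o\sim Q'(\pi)}\sum_{M,C}w_{t-1}(M,C)\,g_{t,Q}^{M,C}(\pi,o).$$
This is affine in $Q'$, and $U(Q,Q)=W_{t-1}$. So the open sets $\{Q':U(Q,Q')<(1+1/N)W_{t-1}\}$, indexed by $Q$, cover the compact set of all environments. Take a finite subcover. By the minimax theorem, some distribution $\nu$ on its indices satisfies
$$\mathbb E_{Q\sim\nu}U(Q,Q')\le(1+1/N)W_{t-1}\qquad\text{for all }Q'.$$
The agent draws $Q_t\sim\nu$.

The attack $a_t$ is chosen before this draw. Taking $Q'=Q_{a_t}$ shows that $(1+1/N)^{-t}W_t$ is a supermartingale. With probability at least $1-1/N$, therefore, $w_t(M,C)\le W_t\le eJ|\mathcal M|N$ for all $t\le N$.

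By Lemma 2, for the true $M$ the process
$$\frac1{w_t(M,C)}\exp\Big(\frac13\sum_{s\le t}D_C(p_s;Q_s,M)-\frac{c_{1:t}}C\Big)$$
is also a supermartingale. With probability at least $1-1/N$ it never exceeds $N$. Multiply the two bounds and take logarithms. ∎

### D.3 The Defense

For each $C\in\mathcal C$ the agent runs a search with at most $\Lambda$ phases. The search keeps an interval $[v^-,v^+]$, initially $[0,\rho_{\max}]$, whose width we denote by $\omega$. Its target $v_C$ is the midpoint in the first $\Lambda-1$ phases, and is $v^-$ in phase $\Lambda$.

Let $\mathcal B$ be the set of budgets whose searches are still running, and let $\gamma=\Gamma+1$. By (P2), for each $Q$ there is $p_Q$ such that, for all $C\in\mathcal B$,
$$v_C-\rho_Q(p_Q)\le\gamma\,G(C)\,x(Q),\qquad x(Q):=\frac1T+\sum_{C'\in\mathcal B}D_{C'}(p_Q;Q,v_{C'}). \tag{4}$$
If $\mathcal B$ is empty, $p_Q$ is arbitrary. The agent uses this map in Lemma 3.

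After each episode, every running search applies the following rules, where $I$ is the set of episodes so far in its current phase.

1. **Reject the target** if $\sum_{s\in I}D_C(p_s;Q_s,v_C)>6L$. In phase $\Lambda$, stop the search. In an earlier phase, set $v^+=v_C$ and begin the next phase.
2. Otherwise, in a phase before $\Lambda$, **accept the target** if
$$\sum_{s\in I}\big(v_C-\rho_{Q_s}(p_s)\big)+10L\,G(C)\le|I|\,\omega/4 .$$
Set $v^-=v_C-\omega/4$ and begin the next phase.

Each update multiplies the width by at most $3/4$. In phase $\Lambda$ we therefore have $\omega\le G(C)/T$.

### D.4 Analysis

Write $x_t=x(Q_t)$. A phase accumulates exposure at most $6L+2\le8L$, and there are at most $J\Lambda$ phases in all. Hence, on every run,
$$\sum_{t\le N}x_t\le L+8LJ\Lambda\le9LJ\Lambda. \tag{5}$$

Fix $M$, an attacker and $C\in\mathcal C$, and write $G=G(C)$. Let $t^*$ be the largest $t\in\{0,\dots,N\}$ with $c_{1:t}\le LC$. We work on the event of Lemma 3 and consider only episodes up to $t^*$. Then
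$$\sum_{t\le t^*}D_C(p_t;Q_t,M)\le6L. \tag{6}$$
By Lemma 1 and Cauchy–Schwarz,
$$\sum_{t\le t^*}|\rho_{Q_t}(p_t)-\rho_M(p_t)|\le6L(C+1)+L\sqrt{12T}\le10LG. \tag{7}$$

*The interval for $C$ always contains $\rho_M^*$.* If $v_C\le\rho^*_M$, then $D_C(p_t;Q_t,v_C)\le D_C(p_t;Q_t,M)$, and (6) rules out a rejection. If the target is accepted, then (7) gives
$$|I|\rho^*_M\ge\sum_{s\in I}\rho_M(p_s)\ge\sum_{s\in I}\rho_{Q_s}(p_s)-10LG\ge|I|(v_C-\omega/4).$$
So both updates preserve the claim. In phase $\Lambda$ the target is $v^-\le\rho_M^*$, so this search does not stop.

*Regret in one phase.* Let $I$ be the set of episodes up to $t^*$ in one phase of this search, and put $X_I=\sum_{t\in I}x_t$. By (4) and (7),
$$\sum_{t\in I}\Delta_M(p_t)\le|I|(v^+-v_C)+\gamma GX_I+10LG.$$
In phase $\Lambda$, the first term is at most $NG/T=LG$.

In an earlier phase, the first term equals $|I|\omega/2$. The target had not been accepted before the last episode of $I$, so (4) gives
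$$(|I|-1)\,\omega/4\le\gamma GX_I+10LG .$$
In both cases the regret of the phase is at most $3\gamma GX_I+31LG$. Summing over phases and using (5),
$$\sum_{t\le t^*}\Delta_M(p_t)\le(27\gamma J+31)\Lambda LG.$$

Finally, $c_{1:t-1}$ is determined before $\pi_t$ is drawn from $p_t$. So
$$\mathbb E\sum_{t\le N}\Delta_M(\pi_t)\mathbf 1[c_{1:t}\le LC]\le\mathbb E\sum_{t\le N}\Delta_M(p_t)\mathbf 1[c_{1:t-1}\le LC]\le1+\mathbb E\sum_{t\le t^*}\Delta_M(p_t).$$
The failure event of Lemma 3 adds at most $2$. The total is at most $(27\gamma J+34)\Lambda LG\le61\gamma J\Lambda LG$. ∎

## E Remaining Proofs of Sections 4 and 5

**Proof of Theorem 1.** For the lower bound, apply Theorem 2(a) with $J=1$ and $G=\mathrm{Reg}_{\rm st}(T,C)+C+\sqrt T$. This gives $\Phi(T,C)=G\Gamma\le460G$.

The upper bound is trivial if $L>T$. Otherwise apply Theorem 2(b) with horizon $T/L$, the single budget $C/L$, and
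$$G=\Phi(T/L,C/L)+C/L+\sqrt{T/L}.$$
Then $\Gamma\le1$ and $(T/L)/G\le T/(C+\sqrt T)$. ∎

**Proof of Corollary 1.** The quantity
$$T\,D_{\eta T}(\pi;Q,a)=\mathbb E_{a(\pi)}\min\{T,c/\eta\}+T\,d_{\rm H}^2(Q_a(\pi),Q(\pi))$$
is nondecreasing in $T$. So $\Phi(T,\eta T)/T$ is nonincreasing and has a limit. Divide the bounds of Theorem 1 by $T$, and note that $T/L\to\infty$. ∎

**Proof of Corollary 3.** Under a static attack the costs are i.i.d. in $[0,1]$, with some mean $\epsilon$. The data come from a fixed environment within total variation $\epsilon$ of $M$. If $\epsilon=0$, the regret over $T$ episodes is at most $\sqrt{\alpha T}$.

Otherwise let $t_0=\lceil2(C+\ln T)/\epsilon\rceil$. Since $\mathbb Ee^{-c}\le e^{-\epsilon/2}$, we have $\Pr(c_{1:t_0}\le C)\le1/T$. Using the hypothesis at time $\min\{t_0,T\}$ gives, for all $C$,
$$\mathrm{Reg}_{\rm st}(\mathcal D;T,C)\le\sqrt{\alpha T}+\beta(2C+2\ln T+1)+1.$$

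Let $J=\lceil\log_2N\rceil+1$, $\mathcal C=\{1,2,4,\dots,2^{J-1}\}$ and $L_0=\ln(eJ|\mathcal M|N^2)$. The claim is trivial if $L_0>N$ or $C>N$. Otherwise put $T=\lfloor N/L_0\rfloor$, and apply Corollary 2 with the factor $L_1=N/T\in[L_0,2L_0]$. Some $C'\in\mathcal C$ has $C\le L_1C'\le2C+L_1$. The guarantee at $C'$ gives the claim. ∎

**Proof of Proposition 1.** Let $\Pi=\{1,\dots,T\}$ and $n=T^4$. An environment is a pair $(i,S)$, where $i\in\Pi$ and $S\subseteq\{1,\dots,n\}$ has $T$ elements. The record consists of the return $\mathbf 1[\pi=i]$ and independent signals $y_1,\dots,y_T$. The signal $y_i$ is uniform on $S$, and the others are uniform on $\{1,\dots,n\}$. At no cost, the attacker may draw $y_i$ from any distribution on $S$. This threat model is convex and satisfies (1).

Against a static attacker, wait until some signal repeats one of its earlier values, and then always play its index. By Maclaurin's inequality, $k$ independent draws on $T$ points are most likely to be distinct under the uniform law. So $y_i$ has no repeat in $k$ episodes with probability at most $e^{-k(k-1)/(2T)}$, and the expected wait is $O(\sqrt T)$. Some other signal repeats with probability at most $T^3/n=1/T$. The regret is $O(\sqrt T)$.

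The adaptive attacker shows the elements of $S$ in a uniformly random order. Draw $(i,S)$ uniformly. Given $i$, the array of all signals is within total variation $T^{-2}$ of an i.i.d. uniform array. With that array, policy $i$ is played within the first $t$ episodes with probability at most $t/T$. The regret is therefore at least $\sum_{t\le T}(1-t/T)-1/T\ge T/2-1$. ∎

## F Proofs of Section 6

### F.1 Proof of Theorem 3

Let $\ell(u)=\min\{u^2,b|u|\}$ and $\chi(u)=\mathrm{clip}_{[-b,b]}(u)$. Then $\chi(u)u=\ell(u)\ge\chi(u)^2$. Let $x_{s,h}$ be the pair at step $h$ of the clean trajectory of episode $s$. Let $\mathbb E_s$ condition on everything before that trajectory is drawn.

*Step 1: clean trajectories.* For $f\in\mathcal F$, the noise
$$\xi=r_h+\max f_{h+1}(s_{h+1},\cdot)-\mathcal T_hf_{h+1}(x_h)$$
has conditional mean zero and lies in an interval of length $2$. Put $u=f_h(x_h)-g(x_h)$. Hoeffding's lemma gives, for all real $\lambda$,
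$$\mathbb E_s[e^{\lambda\chi(u)\xi}\mid x_h]\le e^{\lambda^2\ell(u)/2}.$$
If $f=f^*$, then $z_h(f,g)=-\ell(u)/2-\chi(u)\xi$. If $g=\mathcal T_hf_{h+1}$, then $z_h(f,g)=\ell(u)/2-\chi(u)\xi$.

Apply Ville's inequality with $\lambda=-1$ in the first case and $\lambda=1/2$ in the second. Apply it once more using $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. We obtain, for all $t,f,g,h$ and with sums over the clean trajectories $s<t$,
$$\sum z_h(f^*,g)\le L,\qquad \sum z_h(f,\mathcal T_hf_{h+1})\ge\frac14\sum\ell\big(e^f_h(x_{s,h})\big)-2L,$$
$$\sum\mathbb E_s\,\ell\big(e_h^f(x_{s,h})\big)\le2\sum\ell\big(e_h^f(x_{s,h})\big)+2L .$$
These statements fail with total probability at most $3H|\mathcal F|e^{-L}$.

*Step 2: edited trajectories.* We have $|z_h|\le2b$, and $z_h$ is $b$-Lipschitz in the reward. An edit of cost $c$ therefore changes $z_h$ by at most $4bc$. While the spending is at most $C$, each sum changes by at most $4bC=4L$.

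So $f^*$ remains plausible, and every plausible $f$ satisfies
$$\sum_{s<t}\ell\big(e^f_h(x_{s,h})\big)\le44L,\qquad\sum_{s<t}\mathbb E_s\,\ell\big(e^f_h(x_{s,h})\big)\le90L.$$

Let $e_{t,h}$ be the residual of the function chosen in episode $t$. Let $\mu_{s,h}$ be the point mass at $x_{s,h}$ or its conditional law, according to the family that defines $d$. Huber's loss [25], equal to $u^2$ for $|u|\le b$ and to $2b|u|-b^2$ otherwise, is convex and lies between $\ell$ and $2\ell$. By Jensen's inequality, in both cases
$$\sum_{s<t}\ell(\mu_{s,h}e_{t,h})\le180L. \tag{8}$$

*Step 3: counting large residuals.* We adapt the argument of [24]. Fix $h$ and $\epsilon\ge T^{-1/2}$. Process in order the episodes $t$ within budget that have $|\mu_{t,h}e_{t,h}|>\epsilon$. Put each into the first bucket $I$, possibly a new one, for which $\sum_{s\in I}(\mu_{s,h}e_{t,h})^2\le\epsilon^2$. Each bucket is an $\epsilon$-independent sequence, so it has at most $d$ elements.

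The function $y\mapsto\ell(\sqrt y)$ is increasing and subadditive. Every bucket skipped by episode $t$ therefore contributes at least $\ell(\epsilon)$ to (8). So the number of these episodes is at most
$$d\Big(1+\frac{180L}{\ell(\epsilon)}\Big)\le d\Big(1+\frac{180L}{\epsilon^2}+\frac{180C}{\epsilon}\Big).$$

Let $\epsilon_0=\sqrt{dL/t}\ge T^{-1/2}$. The theorem is trivial if $\epsilon_0>1$. Otherwise, integrating the count over $[\epsilon_0,1]$ gives
$$\sum_{s\le t}|\mu_{s,h}e_{s,h}|\le t\epsilon_0+d+\frac{180dL}{\epsilon_0}+180dC\ln\frac1{\epsilon_0}\lesssim\sqrt{dLt}+dC\log(2T).$$

*Step 4: regret.* Let $f$ be the function chosen in episode $s$. Since $f^*$ is plausible and $\pi_s$ is greedy for $f$, telescoping gives
$$\Delta(\pi_s)\le\max f_1(s_1,\cdot)-\rho(\pi_s)=\sum_h\mathbb E_s\,e_{s,h}(x_{s,h}).$$
For conditional laws, Step 3 completes the proof. For point masses, Azuma's inequality replaces the conditional expectations by realized values at a cost of $O(\sqrt{tL})$ for each $h$. This fails with probability at most $HTe^{-L}$. The total failure probability is at most $4HT|\mathcal F|e^{-L}=\delta$. ∎

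### F.2 Proof of Corollary 4

We use the following result of [8, Section 3.2]. Suppose a base algorithm takes a guess $\theta$ and, with probability $1-\delta$, has realized regret at most $\sqrt{\beta_1t}+\beta_2\theta+\beta_3$ at all times $t$ when the total corruption is at most $\theta$. Here $\beta_1,\beta_2,\beta_3\ge1$. Then their algorithm COBE, without knowing $C$, has regret $\widetilde O(\sqrt{\beta_1T}+\beta_2(C+H)+\beta_3)$ with probability $1-\widetilde O(\delta)$.

We first express their attacker as an editing attacker. Let $R_t,P_t$ be the corrupted mean rewards and transitions, and let $R,P$ be the true ones. Their cost equals
$$\kappa_t=H\sup_x\big(|R_t(x)-R(x)|+\mathrm{TV}(P_t(x),P(x))\big).$$

Couple a clean trajectory to the corrupted one as follows. While their states agree, couple the transitions maximally. Obtain the clean reward by shrinking the corrupted reward affinely towards $0$ or $1/H$ until its mean is $R(x)$. This moves it by $|R_t(x)-R(x)|$ in expectation. Once the states differ, continue the clean trajectory independently.

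The editing cost $c_t\in[0,1]$ then has conditional mean at most $\kappa_t$. Since $\mathbb E_te^{c_t}\le e^{2\kappa_t}$, Ville's inequality gives $c_{1:t}\le2\kappa_{1:t}+L$ for all $t$, with probability at least $1-\delta$.

Run the defense of Theorem 3 with budget $2\theta+L$. Corruption changes the score of any policy by at most $\kappa_t$. So, by Azuma's inequality, the realized regret exceeds $\sum_{s\le t}\Delta(\pi_s)$ by at most $2\theta+O(\sqrt{tL})$. After rescaling $\delta$ by a constant, the hypothesis of [8] holds with
$$\beta_1=O(H^2dL),\qquad\beta_2=O(Hd\log 2T),\qquad\beta_3=O(HdL\log2T).$$
This gives the stated bound. ∎

### F.3 Proof of Proposition 2

Let $m=KC/(4T)\le1$. From the initial state, either action leads to the root of a binary tree with probability $m$, and to an absorbing state otherwise. In the tree, the action selects a child. The tree has $K$ leaves. In the MDP $M_i$, leaf $i$ pays reward $1$ at the last step, and all other rewards are $0$. Each deterministic policy heads for one leaf. Its score is $m$ if that leaf is $i$, and $0$ otherwise.

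Let $\mathcal F$ consist of the $K$ optimal action-value functions. The MDPs share their transitions and pay only at the last step, so $\mathcal F$ satisfies the closure assumption in each of them. There are at most $K$ greedy policies under a fixed tie-breaking rule. An $\epsilon$-independent sequence cannot repeat a distribution, so $d\le K$. The coverability is at most $2+2Km=2+K^2C/(2T)$.

Without attacks, head for each leaf in turn until it is reached, and stay with the one that pays. A wrong leaf takes $1/m$ episodes in expectation, each with regret $m$. The total regret is at most $K$.

Now let the attacker erase the reward whenever it occurs. This attack is static, and the observed process does not depend on $i$. Let $n_i$ be the number of episodes in which the agent heads for leaf $i$, and choose $i$ with $\mathbb En_i\le T/K$. In $M_i$ the expected total cost is $m\,\mathbb En_i\le C/4$. So the total cost is at most $C$ with probability at least $3/4$. The regret within budget is therefore at least
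$$m\,\mathbb E\big[(T-n_i)\mathbf 1[c_{1:T}\le C]\big]\ge m\Big(\frac{3T}4-\frac TK\Big)\ge\frac{mT}4=\frac{KC}{16}.\qquad∎$$
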